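# A Sharp Noise Bound for Path-Following in Differential Semblance Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Differential Semblance Optimization (DSO) approaches a nonconvex least-squares problem by following local minimizers of a penalty function as the penalty parameter grows. Gockenbach showed that, under suitable hypotheses, this path stays near the true model when the noise is small in $H^2$. We determine how far that conclusion extends for his layer-over-half-space problem, with a smooth periodic source and a continuum of receivers starting at zero offset.

For noise of small $L^2$ norm $\delta$ and temporal bandwidth $\Omega$, with $\delta\Omega$ large, the worst error at the end of the path has order
$$\min\{1,\ \delta\sqrt{\log(\delta\Omega)}\}.$$
The lower bound is attained by smooth noise containing two frequencies. For this noise the path exists for all values of the penalty parameter from the initial one onward, and the Hessian is positive definite along it. In particular, arbitrarily small $L^2$ noise can lead such a path to a spurious least-squares minimizer at a fixed distance from the true model. Among norms that weight frequency monotonically, a logarithmic weight is necessary and sufficient to prevent this.

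## 1 Introduction

Seismic velocity estimation by Output Least-Squares (OLS) is difficult because the objective function $J_\infty$ has local minimizers far from the true model. The DSO method of Symes relaxes a constraint in the forward model and penalizes its violation with a weight $r^2$. This produces a family $J_r$ of objective functions that are well behaved for small $r$ and tend to $J_\infty$ as $r\uparrow\infty$. The natural algorithm minimizes $J_r$ for a small $r$ and then follows the minimizer.

Gockenbach [3] analyzed this algorithm. For the layer-over-half-space problem, he obtained a path of minimizers that stays near the true model $x^*$ and ends at a local minimizer of $J_\infty$, provided the noise lies in $H^3$ and is small in $H^2$. The objective functions measure the data in $L^2$, and their global minimizers are stable in that norm, uniformly in $r$. One might therefore suppose that the stronger norm is needed only to keep the path from breaking.

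This supposition is false. An unbroken path of nondegenerate minimizers can move a fixed distance under arbitrarily small $L^2$ noise. Each doubling of $r$ allows noise of size $\delta$ to raise the misfit along the path by $O(\delta^2)$. We show that the same noise energy can produce an increase of this order at each of about $\log(\delta\Omega)$ successive doublings.

Section 2 states the problem and the assumptions. Section 3 treats the inner minimization, one frequency at a time. In Section 4 we prove the upper bound (Theorem 1), both for continuous paths and for sequences of descent steps. Section 5 contains the main result (Theorem 2), which is the construction attaining this bound. It uses receivers very close to the source. Section 6 compares the results with earlier work and derives the sharp error law and the logarithmic threshold.

## 2 Formulation

### 2.1 The layer-over-half-space problem

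We use the model of [3, Sections 2.1 and 7.5]. A reflector at depth $d$ lies under a layer of velocity $c$, and the half-offset $h$ ranges over $[0,H]$. In the coordinates $x=(X,Y)=(c^2,c^2d^2)$, the travel time and its slope are
$$\tau(x,h)=\frac{2\sqrt{d^2+h^2}}{c},\qquad p(x,h)=\partial_h\tau=\frac{2h}{\sqrt{Y+h^2X}}. \tag{2.1}$$
Functions of time are periodic with mean zero, and we take the period to be $2\pi$. For data $D(h,t)$,
$$J_r(x;D)=\min_f\left\{\|\partial_tf(h,t-\tau(x,h))-D\|^2+r^2\|\partial_hf\|^2\right\},$$
where the norms are $L^2$ norms. The OLS function $J_\infty$ is the minimum of the first term subject to $\partial_hf=0$. We expand
$$D=\pi^{-1/2}\,\mathrm{Re}\sum_{\omega\ge1}D_\omega(h)e^{i\omega t},\qquad \|D\|^2=\sum_\omega\|D_\omega\|^2 .$$

### 2.2 Assumptions

The following hold throughout.

(A1) $K$ is a compact convex subset of $\{X>0,\ Y>0\}$, with $x^*$ in its interior.

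(A2) The exact data are $D^*(h,t)=f^{*\prime}(t-\tau(x^*,h))$, with $f^*$ smooth, periodic and nonconstant.

(A3) The observed data are $D=D^*+n$, with $\|n\|\le\delta$.

(A4) The initial penalty parameter $r_0>0$ is fixed.

We write $J_r=J_r(\cdot\,;D)$ and $S_r=J_r(\cdot\,;D^*)$. Constants $C$ may depend on $K,x^*,f^*,H,r_0$, but not on $r,\delta,n$. The notation $U\asymp V$ means $C^{-1}V\le U\le CV$.

A *continuation* is a function $x(r)$, $r\ge r_0$, with values in the interior of $K$. We require that $x(r_0)$ minimize $J_{r_0}$ over $K$, and that $x(\cdot)$ be of one of two types.

- A *path*: $x(r)$ is continuous and is a local minimizer of $J_r$ for each $r$.
- A *descent sequence*: $x(r)=x_i$ on $[r_i,r_{i+1})$, where $r_i\uparrow\infty$, each $x_i$ is stationary for $J_{r_i}$, and $J_{r_i}(x_i)\le J_{r_i}(x_{i-1})$ for $i\ge1$.

## 3 Analysis of the inner problem

### 3.1 Preliminaries

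Let $L=-d^2/dh^2$ on $[0,H]$, with Neumann conditions. Put $T_\sigma=(I+\sigma^2L)^{-1}$, and let $T_\infty$ be the orthogonal projection onto constants. For a frequency $\omega$ and a coefficient $w\in L^2(0,H)$, define
$$M_r(x;\omega,w)=\langle q,T_{r/\omega}q\rangle,\qquad q=e^{i\omega\tau(x,\cdot)}w .$$
At frequency $\omega$, the inner problem minimizes $\|g-q\|^2+(r/\omega)^2\|g'\|^2$ over $g=i\omega f_\omega$. Therefore
$$J_r(x;D)=\sum_\omega\left(\|D_\omega\|^2-M_r(x;\omega,D_\omega)\right). \tag{3.1}$$
As a function of the data, $J_r^{1/2}$ is a seminorm bounded by the $L^2$ norm. Thus
$$|J_r^{1/2}-S_r^{1/2}|\le\delta. \tag{3.2}$$
The least positive eigenvalue of $L$ is $(\pi/H)^2$. Differentiating the eigenvalues of $T_{r/\omega}$ gives
$$0\le-\partial_rM_r\le\frac2r\,\frac{\omega^2}{\omega^2+(\pi r/H)^2}\,\|(I-T_\infty)q\|^2. \tag{3.3}$$

### 3.2 Derivatives

**Lemma 1** *Let $r\in[r_0,\infty]$ and $\rho=\min\{r,\omega\}$. For $x\in K$ and $1\le j\le3$,*
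$$|\nabla^jM_r(x)|\le C\rho^jM_\rho(x)\le C\rho^j\|w\|^2 .$$

Proof: Suppose $r\le\omega$. Then $M_r=\langle w,\mathcal A_x^{-1}w\rangle$, where $\mathcal A_x$ is the operator of the form
$$\|g\|^2+\|(r/\omega)g'+irp(x,\cdot)g\|^2,\qquad g\in H^1(0,H).$$
Each $x$-derivative of this form of order $j$ is bounded by $Cr^j$ times the form itself. The formula for derivatives of an inverse now gives the bound $Cr^j\langle w,\mathcal A_x^{-1}w\rangle$.

Suppose $r\ge\omega$. A derivative of order $j$ of $M_r$ is a sum of terms $\langle m_1q,T_{r/\omega}m_2q\rangle$, with multipliers satisfying $\|m_1\|_{C^1}\|m_2\|_{C^1}\le C\omega^j$. We have $0\le T_{r/\omega}\le T_1$. Moreover, $\langle q,T_1q\rangle=M_\omega$ is the squared norm of $q$ in the dual of $H^1$, on which $C^1$ multipliers act boundedly. The Cauchy–Schwarz inequality completes the proof. □

### 3.3 Limiting behavior at high frequency

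**Lemma 2** *Let $\chi\in C_c^\infty(0,H)$ and $\varphi$ be smooth and real, and let $k\ge1$. Suppose that $\Lambda\ge1$ bounds $R>0$ and the $C^2$ norms of $\chi$ and $\varphi'$ on the support of $\chi$. Then*
$$\left|\langle\chi e^{ik\varphi},T_{R/k}\chi e^{ik\varphi}\rangle-\int\frac{\chi^2\,dh}{1+R^2\varphi'^2}\right|\le\frac{C\Lambda^C}{k}.$$

Proof: Put $g=\chi/(1+R^2\varphi'^2)$. Then $(I+(R/k)^2L)(ge^{ik\varphi})=(\chi-g_1)e^{ik\varphi}$, where
$$g_1=(R/k)^2(g''+2ik\varphi'g'+ik\varphi''g).$$
Apply $T_{R/k}$, which has norm one, and take the inner product with $\chi e^{ik\varphi}$. □

## 4 Analysis of the outer problem

### 4.1 Exact data

**Lemma 3** *Uniformly for $r\in[r_0,\infty]$ and $x\in K$:*

1. *$\|S_r\|_{C^3(K)}\le C$ and $\|S_r-S_\infty\|_{C^2(K)}\le Cr^{-2}$;*
2. *$S_r(x)\asymp|x-x^*|^2$, and $\nabla^2S_r\ge C^{-1}I$ on a fixed ball $\mathcal U\subset\operatorname{int}K$ about $x^*$;*
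3. *$\partial_rS_r(x)\le Cr^{-3}|x-x^*|^2$ for finite $r$.*

Proof: For exact data, $q$ is a constant multiple of $e^{i\omega\Delta}$, where $\Delta=\tau(x,\cdot)-\tau(x^*,\cdot)$. These constants decrease rapidly in $\omega$. Part 1 follows by differentiating (3.1) and using $\|T_{r/\omega}-T_\infty\|\le C\omega^2/r^2$. Since $\|(I-T_\infty)e^{i\omega\Delta}\|\le C\omega|x-x^*|$, we also obtain the upper bound in part 2 and, by (3.3), part 3.

Fix a frequency $\omega$ present in $f^*$. Then
$$S_r\ge S_{r_0}\ge C^{-1}\|(I-T_\infty)e^{i\omega\Delta}\|^2 .$$
The right side vanishes only if $p(x,\cdot)=p(x^*,\cdot)$, which by (2.1) forces $x=x^*$. Its Hessian at $x^*$ vanishes in a direction $(e_X,e_Y)$ only if $e_Y+h^2e_X=0$ for all $h$, so this Hessian is positive definite. Compactness gives the lower bound in part 2, and the $C^3$ bound gives the ball $\mathcal U$. □

By (3.2) and Lemma 3, every global minimizer of $J_r$ over $K$ lies within $C\delta$ of $x^*$, for every $r\in[r_0,\infty]$.

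### 4.2 Effect of noise on a continuation

**Theorem 1** *There are $\delta_0>0$ and $C$ such that, for $0<\delta\le\delta_0$, every continuation satisfies*
$$\sup_{r\ge r_0}\left(|x(r)-x^*|^2+J_r(x(r))\right)\le C\Big(\delta^2+\sum_\omega\log(1+\delta\omega)\,\|n_\omega\|^2\Big).$$

Proof: First let $r\le1/\delta$. The part of (3.1) that is bilinear in $D^*$ and $n$ has gradient at most $C\sum\omega\|D^*_\omega\|\|n_\omega\|\le C\delta$. By Lemma 1, the part quadratic in $n$ has gradient at most $Cr\delta^2\le C\delta$. Hence there is $C_0$ such that every stationary point of $J_r$ in $\mathcal U$ satisfies
$$|x-x^*|\le C_0\delta. \tag{4.1}$$

This applies to $x(r_0)$. By continuity it applies to a path for all $r\le1/\delta$. For a descent sequence, (4.1) at $x_{i-1}$ implies $J_{r_i}(x_i)\le C\delta^2$. Then $x_i\in\mathcal U$ by (3.2) and Lemma 3, so (4.1) holds at $x_i$ whenever $r_i\le1/\delta$. In both cases $j(r)=J_r(x(r))$ is at most $C\delta^2$ for $r\le1/\delta$.

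We claim that, for $r\ge1/\delta$,
$$j(r)\le j(1/\delta)+\int_{1/\delta}^r(\partial_uJ_u)(x(u))\,du. \tag{4.2}$$
For a descent sequence this holds because the jumps of $j$ are downward. For a path, local minimality gives
$$j(r)-j(r')\le J_r(x(r'))-J_{r'}(x(r'))$$
for $r'<r$ sufficiently near $r$. The upper left Dini derivative of the continuous function $j$ is therefore at most $(\partial_rJ_r)(x(r))$, and (4.2) follows.

By (3.3), $\partial_rJ_r$ is a nonnegative quadratic form in the data. Also $|x(r)-x^*|^2\le C(j(r)+\delta^2)$. Thus
$$(\partial_rJ_r)(x(r))\le Cr^{-3}(j(r)+\delta^2)+\sum_\omega\frac4r\,\frac{\omega^2\|n_\omega\|^2}{\omega^2+(\pi r/H)^2}.$$
The integral of the sum over $[1/\delta,\infty)$ is $2\sum\log(1+(H\delta\omega/\pi)^2)\|n_\omega\|^2$. Since $r^{-3}$ is integrable, Gronwall's inequality gives the result. □

## 5 A path that leaves the solution

Fix a sign $\pm$ and put $x_\xi=(X^*\pm\xi,Y^*)$. These models have different velocities but the same product $cd$. Fix $\xi_0>0$ with the following property.

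(B) For $0<\xi\le\xi_0$, the point $x_\xi$ is interior to $K$ and $\frac{d}{d\xi}S_\infty(x_\xi)>0$.

By Lemma 3, every sufficiently small $\xi_0$ satisfies (B), for either sign. Constants may now depend on $\xi_0$.

**Theorem 2** *Assume (B). There are $\delta_0>0$ and $C$ with the following property. For $0<\delta\le\delta_0$ and $\delta\le\xi\le\xi_0$, there is smooth noise $n$ with $\|n\|\le\delta$ such that:*

1. *$n$ contains only two frequencies, both at most $\delta^{-1}\exp(C\xi^2/\delta^2)$;*
2. *$J_{r_0}$ has a unique global minimizer in $K$, which extends to a unique path $x(r)$, $r_0\le r<\infty$;*
3. *this path is continuously differentiable, and $\nabla^2J_r(x(r))$ is positive definite for every $r$;*
4. *$x(r)$ converges to a local minimizer $x_\infty$ of $J_\infty$ with positive definite Hessian, and $|x_\infty-x_\xi|\le\delta$.*

The noise consists of two events. The *attractor* carries almost all of the energy and is recorded only at offsets of a very small order $\epsilon$. Because $p$ vanishes at $h=0$, this event responds to the parameter $\epsilon r$ in place of $r$. It contributes a wide trough, essentially a function of $Y$ alone, which stiffens as $r$ grows.

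The *guide* is a much weaker event with nonhyperbolic travel time. It contributes a very narrow valley along a curve that approaches the bottom of the trough at a shallow angle. The minimizer cannot leave this valley. As the trough stiffens, the minimizer is forced along the valley, up the slope of $S_\infty$.

### 5.1 Scaling

Let $A=\xi/\delta\ge1$. For a large constant $\lambda$, define
$$B(a)=e^{-\lambda(1+a)^2}-e^{-\lambda(1+A)^2},\qquad a\in\mathcal I=[-\tfrac12,A+1].$$
Then $B'<0<B''$ on $\mathcal I$, $B(A)=0$, and
$$|B'(a)|\ge2\lambda(1+a)B(a). \tag{5.1}$$
Also $|B|+(1+|a|)(|B'|+|B''|)\to0$ as $\lambda\to\infty$, uniformly in $a$ and $A$.

Introduce coordinates $z=(a,b)$, a transverse coordinate $v$, and a scaled parameter $R$ by
$$X=X^*\pm\delta a,\quad Y=Y^*\pm\delta(b-B(0)),\quad v=b-B(a),\quad R=\delta r .$$
The curve $v=0$ joins the true model $z^*=(0,B(0))$ to the target $z^\dagger=(A,0)$. The corresponding model $x^\dagger$ satisfies $|x^\dagger-x_\xi|\le\delta/2$. We work within a bounded $z$-distance of this curve, and hence inside $K$ when $\delta$ is small. Put
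$$F_R=\delta^{-2}J_r,\qquad \hat S_R=\delta^{-2}S_r,\qquad s(a)=\hat S_\infty|_{v=0}.$$

**Lemma 4** *For large $\lambda$ and small $\delta$, we have $s'(a)/a\asymp1$ and $|s''|\le C$ on $[-\frac14,A]$. The Hessian of $\hat S_R$ in the coordinates $(a,v)$ is at least $C^{-1}I$ for $-\frac14\le a\le1$, $|v|\le1$. The constants are independent of $\lambda$.*

Proof: By (B) and Lemma 3, the first two statements hold for $s_0(a)=\delta^{-2}S_\infty(x_{\delta a})$. The Hessian of $\hat S_R$ in $(a,b)$ is bounded, and its gradient is $O(|z-z^*|)$. The chain rule therefore gives $|s'-s_0'|\le o(1)|a|$ as $\lambda\to\infty$, and $|s''|\le C$. For the last statement, the change to $(a,v)$ has Jacobian near $I$, and adds to the Hessian only the small term $(\partial_b\hat S_R)B''\,da^2$. □

The value of $\lambda$ is fixed in Step 3 below, using only constants independent of $\lambda$. Set
$$P=e^{\lambda(A+2)^2},\qquad\epsilon=P^{-N}.$$
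We write $U\lesssim V$ for $U\le P^CV$, and $O_*(V)$ for a quantity whose absolute value is $\lesssim V$. Here $C$ is independent of $N,A,\delta,R$. In particular, $|B'|\gtrsim1$ and $B''\gtrsim1$ on $\mathcal I$.

We write $U\ll V$ if $U\lesssim\epsilon^\gamma V$ for a fixed $\gamma>0$. Only finitely many such comparisons occur. We choose the constant $N$ so large that, in each of them, $\epsilon^\gamma$ overcomes all the powers of $P$ involved.

### 5.2 The noise

By (2.1), any two models under consideration satisfy
$$\frac{p(x,h)-p(x',h)}{\delta}=\mp\kappa\,h\left[(b-b')+h^2(a-a')\right], \tag{5.2}$$
where $\kappa=\kappa(z,z',h)\asymp1$ has bounded derivatives. The models with a given slope at offset $h$ thus form a line of slope $-h^2$ in the $z$-plane.

For $\alpha\in\mathcal I$, put $h(\alpha)=(-B'(\alpha))^{1/2}$. For large $\lambda$ this is a diffeomorphism onto a subinterval of $(0,H)$. Define a travel time $\theta$ on that subinterval, up to a constant, by
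$$\theta'(h(\alpha))=p(x,h(\alpha))\quad\text{for the model }x\text{ with }z=(\alpha,B(\alpha)).$$
The lines that $\theta'$ selects through (5.2) are exactly the tangents to the curve $v=0$.

Fix a smooth $\chi\ge0$, supported in $(1,6)$ and positive on $[2,5]$, with $\|\chi\|=\frac12$. Put $\chi_1(h)=\epsilon^{-1/2}\chi(h/\epsilon)$. Let $0\le\chi_2\le1$ be a smooth cutoff supported in the interior of $h(\mathcal I)$ and equal to one on $h([-\frac13,A+\frac23])$, with derivatives $O_*(1)$.

For a large constant $N'$, let $\omega=\lceil\epsilon^{-N'}/\delta\rceil$ and $k=\delta\omega$. Define the data by
$$D_{2\omega}=\delta\chi_1e^{-2i\omega\tau(x^\dagger,\cdot)},\qquad D_\omega=\delta\epsilon^{1/8}\chi_2e^{-i\omega\theta}, \tag{5.3}$$
with all other coefficients equal to those of $D^*$. The first event is the attractor and the second is the guide. The two discarded coefficients of $D^*$ have norm at most $C/\omega=C\delta/k$, so $\|n\|\le\delta$. Since $P\le e^{9\lambda A^2}$, part 1 of Theorem 2 holds.

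Let $\psi(y)=y^2/(1+y^2)$, and put
$$u_1=\frac{p(x,h)-p(x^\dagger,h)}\delta,\qquad u_2=\frac{p(x,h)-\theta'(h)}\delta,$$
$$E=\int\chi_1^2\,\psi(Ru_1)\,dh,\qquad G=-\epsilon^{1/4}\int\frac{\chi_2^2\,dh}{1+R^2u_2^2}.$$

**Lemma 5** *If $N'$ is large, then for $\delta r_0\le R\le\epsilon^{-60}$,*
$$F_R=\hat S_R+E+G+\text{constant}+\text{remainder},$$
*where the first two derivatives of the remainder are at most $\epsilon^{100}$. In addition, $|\delta^{-2}M_r(x;\omega,D_\omega)+G|\le\epsilon^{100}$.*

Proof: Apply Lemma 2 to the two events, with frequencies $2k$ and $k$ and with $\varphi'=u_1$ and $u_2$. The errors are uniformly at most $\epsilon^{-C}/k$. By Lemma 1 and the formulas for $E$ and $G$, their $C^3$ norms in $z$ are at most $\epsilon^{-C}$, independently of $k$. Now use the interpolation inequality $\|g\|_{C^2}\le C\|g\|_{C^0}^{1/3}\|g\|_{C^3}^{2/3}$ on unit balls. The discarded coefficients of $D^*$ contribute derivatives of size $O(1/k)$, by Lemma 1 and rapid decrease. □

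We also take $N'\ge60$, so that $k\ge\epsilon^{-60}$.

### 5.3 The guide and the attractor

From now on, $\partial_a$, $\partial_v$ and the Hessian form $d^2$ refer to the coordinates $(a,v)$. Write
$$\mu=\epsilon R,\qquad\eta=\epsilon^{1/4}R^{-1/2}.$$
Let $m(a)=h(a)\,\kappa(z,z,h(a))$ at $z=(a,B(a))$, so that $1\lesssim m\le C$. Define the *tube*
$$\mathcal T_R=\{-\tfrac14\le a\le A+\tfrac12,\quad -1\le Rm(a)v\le\tfrac14\}.$$
Its *walls* are the curves on which $Rm(a)v$ equals $-1$ or $\frac14$. In the tube, $|v|\lesssim1/R$.

**Lemma 6** *Let $R\ge\epsilon^{-1/10}$. Then:*

1. *$|G|+|\partial_aG|+|v\partial_vG|\lesssim\eta$ in $\mathcal T_R$;*
2. *$v\partial_vG\gtrsim\eta$ on the walls;*
3. *$d^2G\ge P^{-C}R^2\eta\,dv^2-P^C\eta\,da^2$ in $\mathcal T_R$.*

Proof: By (5.2), at offset $h(\alpha)$ we have
$$u_2=\mp\kappa h(\alpha)(v+\sigma^2),\qquad\sigma^2=B(a)-B(\alpha)-B'(\alpha)(a-\alpha).$$
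Give $\sigma$ the sign of $\alpha-a$. Since $B''\gtrsim1$, the map $\alpha\mapsto\sigma$ is a smooth change of variable. It and its inverse have derivatives $O_*(1)$, including derivatives in $a$.

Substituting $\sigma=R^{-1/2}t$ and $v=\nu/R$ gives
$$G=-\eta\int\frac{w(a,R^{-1/2}t)\,dt}{1+\tilde m(a,\nu/R,R^{-1/2}t)^2(\nu+t^2)^2}.$$
Here $w=\chi_2^2|dh/d\sigma|$ and $\tilde m=\kappa h$ have derivatives $O_*(1)$. Moreover, $\tilde m\gtrsim1$, $w(a,0)\gtrsim1$, and $\tilde m(a,0,0)=m(a)$.

In the tube, the integrand and its derivatives in $(a,\nu)$ are $O_*((1+|t|)^{-4})$. Replacing the arguments $\nu/R$ and $R^{-1/2}t$ by zero therefore gives
$$G=-\eta\left[w(a,0)\,m(a)^{-1/2}\,\Phi(m(a)\nu)+O_*(R^{-1/2})\right], \tag{5.4}$$
where the error is measured in $C^2$ with respect to $(a,\nu)$, and
$$\Phi(y)=\int_{\mathbb R}\frac{dt}{1+(y+t^2)^2}=-\pi\,\mathrm{Im}\,(y+i)^{-1/2}.$$

With $\vartheta=\arg(y+i)$, we have
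$$\Phi'=-\frac\pi2|y+i|^{-3/2}\sin\frac{3\vartheta}2,\qquad\Phi''=\frac{3\pi}4|y+i|^{-5/2}\sin\frac{5\vartheta}2 .$$
For $-1\le y\le\frac14$, the angle lies between $75^\circ$ and $135^\circ$, so $\Phi''<0$. Also $\Phi'(-1)>0>\Phi'(\frac14)$. Parts 1 and 2 follow from (5.4). The same formula gives
$$\partial_v^2G\gtrsim R^2\eta,\qquad|\partial_a\partial_vG|\lesssim R\eta,\qquad|\partial_a^2G|\lesssim\eta,$$
which implies part 3. □

**Lemma 7** *We have*
$$E=\int\chi_1^2\,e_h(\ell_h)\,dh,\qquad\ell_h=b+h^2(a-A),$$
*where $e_h'(0)=0$ and $|e_h''(\ell)|\le C\mu^2$ for bounded $\ell$. There is $\kappa_0>0$ such that $e_h''(\ell)\asymp\mu^2$ whenever $|\ell|\le2$ and $\mu|\ell|\le2\kappa_0$. The constants are independent of $\lambda$.*

Proof: By (2.1), $u_1=\mp h\beta_h(\ell_h)$, with $\beta_h(0)=0$, $\beta_h'\asymp1$ and $\beta_h''=O(\delta)$. Put $e_h=\psi(y)$, where $y=Rh\beta_h$. Then
$$e_h''=R^2h^2\left(\psi''(y)\beta_h'^2+\frac{\psi'(y)}y\,\beta_h\beta_h''\right).$$
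Now $h\asymp\epsilon$ on the support of $\chi_1$, the functions $\psi''$ and $\psi'(y)/y$ are bounded, and $\psi''(0)=2$. □

We shall also use the resulting formula
$$d^2E=\int\chi_1^2\left[e_h''(\ell_h)\big((B'+h^2)\,da+dv\big)^2+e_h'(\ell_h)B''\,da^2\right]dh. \tag{5.5}$$

### 5.4 Existence of the path

Proof of Theorem 2: We divide the range of $R$ into five intervals. On each we give a compact region defined by inequalities that are continuous in $(z,R)$. We check that every stationary point of $F_R$ in the region satisfies these inequalities strictly and has positive definite Hessian. The implicit function theorem and compactness then continue a stationary point across the interval. At a stationary point, definiteness of the Hessian does not depend on the coordinates.

In Steps 1–4 we use Lemma 5. Its remainder is smaller than the errors displayed.

*Step 1: $\delta r_0\le R\le\epsilon^{-1/10}$.* Use the ball $|z-z^*|\le C_0+1$, with $C_0$ from (4.1). There the gradient of $E+G$ is at most $C(\mu^2+\epsilon^{1/4}R)\le C\epsilon^{3/20}$. Its Hessian is at most $C(\mu^2+\epsilon^{1/4}(1+R)^2)\le C\epsilon^{1/20}$.

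By Lemma 3, $F_R$ is strongly convex on the ball, and its unique stationary point satisfies $|z-z^*|\le C\epsilon^{3/20}$. At $R=\delta r_0$ this point is the unique global minimizer over $K$, by (4.1). At $R=\epsilon^{-1/10}$ it satisfies $R|v|\le C\epsilon^{1/20}$, so it is interior to the tube.

*Step 2: $\epsilon^{-1/10}\le R\le\epsilon^{-3/4}$.* Use $\mathcal T_R\cap\{a\le\frac14\}$. Apply $a\partial_a+v\partial_v$ to $F_R$ at a stationary point. Lemmas 4, 6 and 7 give
$$C^{-1}(a^2+v^2)+v\partial_vG\lesssim(\eta+\mu^2)(|a|+|v|).$$
In this range $\eta\le\epsilon^{3/10}$ and $\mu^4/\eta\le\epsilon^{3/8}$. Young's inequality therefore yields
$$C^{-1}a^2+v\partial_vG\lesssim(\eta+\mu^2)^2\ll\eta .$$
Lemma 6(2) excludes the walls. Lemma 6(1) gives $a^2\lesssim\eta$, which excludes $a=\pm\frac14$. The Hessian is at least $(C^{-1}-O_*(\eta+\mu^2))I$, which is positive definite.

*Step 3: $\epsilon^{-3/4}\le R\le\epsilon^{-7/4}$.* This is the interval on which the minimizer travels. Use
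$$\mathcal T_R\cap\{a\le A,\ \mu B(a)\le\kappa_0\}.$$
The point from Step 2 belongs to this region, because initially $\mu=\epsilon^{1/4}$.

In the region, $|\ell_h-B(a)|\lesssim\epsilon^2+1/R$. Thus $\mu|\ell_h-B|\ll1$ and $\mu^2|\ell_h-B|\lesssim\epsilon^{1/4}$. By Lemma 7,
$$\Pi(a):=\int\chi_1^2\,e_h'(B(a))\,dh\asymp\mu^2B(a).$$
Together with Lemmas 3 and 6, this gives
$$\partial_aF_R=s'(a)-\Pi(a)|B'(a)|+O_*(\epsilon^{1/4}), \tag{5.6}$$
$$\partial_vF_R=\partial_vG+\Pi(a)+O_*(1). \tag{5.7}$$

At a stationary point, (5.6) implies $\Pi\lesssim1$, and then (5.7) implies $|\partial_vG|\lesssim1$. On the walls, however, $|\partial_vG|\gtrsim R\eta\ge\epsilon^{-1/8}$. The walls are therefore excluded.

By Lemma 4, (5.6) is negative at $a=-\frac14$. It is positive at $a=A$, where $\Pi=0$. On the remaining boundary $\mu B=\kappa_0$, inequality (5.1) gives
$$\Pi|B'|\ge C^{-1}\kappa_0^2\,\frac{|B'|}{B}\ge C^{-1}\kappa_0^2\lambda(1+a).$$
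For large $\lambda$ this exceeds $s'(a)+1$, so (5.6) is negative there.

It remains to check the Hessian. We have $h^2\ll|B'|$ on the support of $\chi_1$, and $\Pi B''\ge0$. Hence (5.5) gives
$$d^2E\ge\left(C^{-1}\mu^2B'^2-O_*(\epsilon^{1/4})\right)da^2-C\mu^2dv^2 .$$
Lemma 3 and Young's inequality give
$$d^2\hat S_R\ge\left(s''-O_*(\epsilon^{1/4})\right)da^2-O_*(\epsilon^{-1/4})\,dv^2 .$$
In this range $R^2\eta\ge\epsilon^{-7/8}$ and $\mu^2\le\epsilon^{7/8}R^2\eta$. Lemma 6(3) therefore absorbs both negative multiples of $dv^2$.

It now suffices to bound $s''+C^{-1}\mu^2B'^2$ below by a positive constant. For $a\le1$, Lemma 4 does this. For $a\ge1$, stationarity and (5.6) give $\mu^2B|B'|\ge C^{-1}$, so $\mu^2B'^2\ge\lambda/C$ by (5.1). Since $|s''|\le C$, a large $\lambda$ again suffices. This is the last condition on $\lambda$.

*Step 4: $\epsilon^{-7/4}\le R\le\epsilon^{-60}$.* Put
$$Q=\mu^2\left(b^2+\epsilon^4(a-A)^2\right)\asymp\mu^2\int\chi_1^2\,\ell_h^2\,dh,$$
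and use $\mathcal T_R\cap\{Q\le\epsilon\}$. At the end of Step 3, the bound $\Pi\lesssim1$ gives $B\lesssim\mu^{-2}=\epsilon^{3/2}$. Hence $|b|+|a-A|\lesssim\epsilon^{3/2}$ and $Q\lesssim\epsilon^{3/2}$, so the point lies in the new region.

Throughout this region $\mu|\ell_h|\le C\sqrt\epsilon$, so Lemma 7 applies. Also,
$$|a-A|\lesssim|b|+|v|\lesssim\sqrt Q/\mu+1/R\lesssim\epsilon^{5/4}. \tag{5.8}$$
In particular, the region does not meet the ends of the tube.

Consider the vector field $Z=(B/B')\partial_a+v\partial_v$. It satisfies $Zb=b$ and $Z\ell_h=\ell_h+O_*(\epsilon^2(a-A)^2)$. Consequently
$$ZE\ge C^{-1}Q-O_*(|a-A|)\,Q\ge(2C)^{-1}Q .$$
By (5.8), the terms of $ZF_R$ other than $ZE$ and $v\partial_vG$ are $O_*(\sqrt Q/\mu+1/R)$. At a stationary point, Young's inequality then gives
$$C^{-1}Q+v\partial_vG\lesssim\mu^{-2}+R^{-1}\le2\epsilon^{3/8}\eta .$$
Lemma 6 excludes the walls and shows that
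$$Q\lesssim\eta\le\epsilon^{9/8}. \tag{5.9}$$
This excludes $Q=\epsilon$.

For the Hessian, (5.5) and Lemma 6 give
$$d^2F_R\ge C^{-1}\mu^2(B'da+dv)^2+P^{-C}R^2\eta\,dv^2-O_*(\mu)(da^2+dv^2).$$
This form is positive definite, since $|B'|\gtrsim1$, $\mu\ll\mu^2$ and $\mu\ll R^2\eta$.

*Step 5: $\epsilon^{-60}\le R\le\infty$.* Lemma 5 no longer applies, and we use the exact terms of (3.1), in the coordinates $(a,b)$. Put $\rho=\min\{R,2k\}$, and use the ball
$$|z-z^\dagger|\le\epsilon^{11}/\rho .$$
At $R=\epsilon^{-60}$, (5.9) gives $|z-z^\dagger|\lesssim\epsilon^{-3}\eta^{1/2}/R\le\epsilon^{12}/R$. The point from Step 4 is therefore inside.

All these balls lie in $\mathcal T_{\epsilon^{-60}}$. By Lemmas 5 and 6, the quantity $\delta^{-2}M_r$ for the guide is $O_*(\epsilon^{30})$ on them when $R=\epsilon^{-60}$. It is nonincreasing in $R$, and $k\ge\epsilon^{-60}$. Lemma 1 therefore bounds its derivatives of order $j=1,2$ by $O_*(\epsilon^{30}\rho^j)$, for every $R\ge\epsilon^{-60}$. The terms coming from $D^*$ have derivatives $O_*(1)$, and so obey the same bound.

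Up to a constant, the term of the attractor is
$$\tilde E=-\iint\Gamma(h,h')\chi_1(h)\chi_1(h')\cos\big(2k(\varphi(h)-\varphi(h'))\big)\,dh\,dh',$$
where $\varphi=(\tau(x,\cdot)-\tau(x^\dagger,\cdot))/\delta$ and $\Gamma$ is the kernel of $T_{R/2k}$. With $\zeta=2k/R$ and $h\le h'$,
$$\Gamma(h,h')=\frac{\zeta\cosh(\zeta h)\cosh(\zeta(H-h'))}{\sinh(\zeta H)},$$
and $\Gamma=1/H$ when $R=\infty$. Thus $\Gamma>0$ everywhere, and $\Gamma\ge1/(Cl)$ for $|h-h'|\le l:=\rho/(2k)$.

The gradient of $\tilde E$ vanishes at $z^\dagger$. Its second derivative there, in a unit direction $e=(e_a,e_b)$, is
$$4k^2\iint\Gamma(h,h')\chi_1(h)\chi_1(h')\Big(\int_h^{h'}e\cdot\nabla_zu_1\Big)^2dh\,dh'. \tag{5.10}$$
By (5.2), $|e\cdot\nabla_zu_1|\asymp h|e_b+h^2e_a|$ at $z^\dagger$. On at least one of the intervals $[2\epsilon,3\epsilon]$ and $[4\epsilon,5\epsilon]$, the function $e\cdot\nabla_zu_1$ therefore has constant sign and absolute value at least $\epsilon^3/C$. Restrict (5.10) to $h,h'$ in that interval with $|h-h'|\le\epsilon l/2$. This gives the lower bound
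$$C^{-1}k^2\cdot l^{-1}\cdot\epsilon^{-1}\cdot\epsilon^6\cdot\epsilon(\epsilon l)^3\ge C^{-1}\epsilon^9\rho^2 .$$

By Lemma 1, the third derivatives of $\tilde E$ are at most $C\rho^3$. We conclude that
$$\nabla^2F_R\ge\epsilon^{10}\rho^2I\ \text{ on the ball},\qquad|\nabla F_R(z^\dagger)|\lesssim\epsilon^{30}\rho .$$
Hence $F_R$ has exactly one stationary point in the ball, at distance $O_*(\epsilon^{20}/\rho)$ from its center. This includes the case $R=\infty$.

For $R\ge2k$ the ball is fixed, and $F_R\to F_\infty$ in $C^2$ on it. The path therefore converges to the stationary point of $F_\infty$, which satisfies $|x_\infty-x_\xi|\le\delta$. Finally, the Hessian is positive definite along the whole path, so the implicit function theorem gives its differentiability and uniqueness. □

## 6 The perturbation theory revisited

### 6.1 Existing theory

The closest earlier results are Theorems 23 and 25 of Gockenbach [3], as applied in his Section 7.5; see also [4]. They give a path near $x^*$ for $H^3$ noise that is small in $H^2$. For plane wave detection with a sufficiently oscillatory source, Symes [7] bounded the error of stationary points by the $L^2$ noise level. As explained in [3, Section 7.2], that result does not cover the limit $r\uparrow\infty$.

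For a single-trace transmission problem with a different penalty, Symes [9] later obtained error bounds for stationary points that involve the noise only through its $L^2$ norm. Fu and Symes [2] developed a practical rule for increasing the penalty parameter. Theorem 2 shows that $L^2$ control of the noise does not suffice for unlimited increase of the parameter in the present problem.

Several ingredients above are standard. High-frequency limits of differential semblance and their pseudodifferential structure are studied in [6, 8], and Lemma 2 is an elementary parametrix calculation of that kind. The profile $\Phi$ is the classical inverse square root singularity of a fold caustic, smoothed by a Poisson kernel. The function $\psi$ is the Geman–McClure loss, and increasing $R$ is analogous to graduated non-convexity [1]. It is also known that continuation branches can lose global optimality; Jo [5] gives a recent example for heat-kernel smoothing. We know of no earlier example in which vanishing noise carries a nondegenerate DSO path a fixed distance, or of an earlier form of the rate below.

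### 6.2 New results

Let $\mathcal E(\delta,\Omega)$ be the supremum of $\limsup_{r\to\infty}|x(r)-x^*|$ over all continuations and all noise satisfying $\|n\|\le\delta$ and $n_\omega=0$ for $\omega>\Omega$.

**Corollary 1** *Under (A1)–(A4), there are $\delta_0>0$ and $C_1>1$ such that, for $0<\delta\le\delta_0$ and $\delta\Omega\ge C_1$,*
$$\mathcal E(\delta,\Omega)\asymp\min\left\{1,\ \delta\sqrt{\log(\delta\Omega)}\right\}.$$
*The same order is obtained if only smooth noise and paths with positive definite Hessian are allowed. For $\delta\Omega\le C_1$, we have $\mathcal E(\delta,\Omega)\le C\delta$.*

Proof: The upper bounds follow from Theorem 1 and the compactness of $K$. For the lower bound, fix $\xi_0$ satisfying (B), and let $C$ be the constant of Theorem 2. Apply that theorem with
$$\xi=\min\left\{\xi_0,\ \delta\sqrt{\log(\delta\Omega)/C}\right\}.$$
If $C_1$ is large and $\delta_0$ is small, then $\xi\ge2\delta$. Hence $|x_\infty-x^*|\ge\xi/2$. □

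For example, the bandwidth $\Omega=\delta^{-2}$ already rules out a Lipschitz estimate in $L^2$.

Next, for a nondecreasing weight $w\ge1$, put $\|n\|_w^2=\sum_\omega w(\omega)\|n_\omega\|^2$.

**Corollary 2** *Assume (A1)–(A4) and (B).*

1. *If $\liminf_{\omega\to\infty}w(\omega)/\log\omega>0$, then every continuation satisfies $\sup_r|x(r)-x^*|\le C_w\|n\|_w$ whenever $\|n\|_w$ is sufficiently small.*
2. *Otherwise there are smooth $n_i$, with $\|n_i\|_w\to0$, whose paths have positive definite Hessian and whose endpoints tend to $x_{\xi_0}$. The OLS misfits at these endpoints tend to $S_\infty(x_{\xi_0})>0$, while the minimum OLS misfits tend to zero.*

Proof: Part 1 follows from Theorem 1 on letting $\delta\downarrow\|n\|$.

For part 2, choose $\Omega_i\to\infty$ with $w(\Omega_i)/\log\Omega_i\to0$. Apply Theorem 2 with $\xi=\xi_0$ and $\delta_i^2=2C\xi_0^2/\log\Omega_i$. For large $i$, the frequencies of $n_i$ are at most $\delta_i^{-1}\Omega_i^{1/2}\le\Omega_i$. Therefore $\|n_i\|_w^2\le w(\Omega_i)\delta_i^2\to0$. The statements about the misfits follow from (3.2). □

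As far as accuracy is concerned, the $H^2$ norm of [3] can thus be replaced by a norm with a logarithmic weight in frequency and no regularity in offset. In particular, $H^\sigma$ suffices for every $\sigma>0$, while $L^2$ does not.

Two limitations should be noted. First, Theorem 1 bounds every continuation, but it does not assert that a continuous path exists for rough noise. Descent sequences do exist for small $\delta$, since global minimizers form one. Second, the noise in Theorem 2 is adversarial, and its offsets shrink as its bandwidth grows. We make no claim that the bound is attained for random noise, for a fixed finite set of receivers, or for apertures bounded away from zero offset.
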